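# Learning Linear Classifiers with Near-Optimal Greedy Decision Trees under Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Earlier work showed that the top-down heuristics behind CART and C4.5 build optimal decision trees for linear classifiers when the features are uniform bits [9]. For other product distributions, the available guarantees are those for general monotone functions, which square the optimal depth. We show that the loss is only linear. For every product distribution and every linear classifier, including noisy ones such as logistic regression, the greedy tree of depth $O(d/\varepsilon^2)$ comes within $\varepsilon$ of the error of any tree of expected depth $d$. With the gain ratio criterion, the size of the tree is polynomial in the optimal size for fixed $\varepsilon$. When the competing tree has error well below the target $\varepsilon$, the overhead in expected depth falls to $\Theta(1/\varepsilon)$ for the Gini index, $\Theta(\log^2(1/\varepsilon))$ for entropy, and $\Theta(\log(1/\varepsilon))$ for the Kearns–Mansour criterion. All four overheads are matched by lower bounds.

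## 1 Introduction

Guarantees for top-down induction of decision trees [5,16] are mostly of two kinds, which may be called *conditional* and *competitive*. Conditional guarantees assume a quantitative property of the data. Examples are a weakly predictive split at every node [13] and an additive model of small total variation [14]. Competitive guarantees compare the greedy tree with the best tree for the same data. Parity functions rule these out in general, so the question is which targets admit them.

Linear classifiers were among the first targets studied. Fiat and Pechyony [9] proved that, on uniform bits, impurity-based algorithms represent any linear threshold function by a tree of minimum size and height. In that setting a feature of larger weight has at least as large a gain, and this fails as soon as the features have different biases.

Later work moved to other classes. Brutzkus, Daniely and Malach considered read-once DNFs [6] and juntas [7]. For monotone functions on uniform bits, Blanc, Lange and Tan [1,2] obtained quasi-polynomial size bounds. In particular, size $s^{\tilde O(\log s/\varepsilon^2)}$ suffices to come within $\varepsilon$ of any tree of size $s$, and size $s^{\tilde\Omega(\log s)}$ can be necessary [2]. Their argument rests on the OSSS inequality [15]. Applied to biased bits, it gives depth $O(d^2/\varepsilon^2)$ against a tree of depth $d$. Quasi-polynomial bounds for influence-based splitting were recently extended to product distributions [17].

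When features have costs, the ratio obtained in [3] for halfspaces on uniform bits grows as $\sqrt n$. There is also a 3-approximation for evaluating a halfspace exactly [8]. However, that algorithm must be given the weights, and it does not handle noisy labels.

It has thus remained open, as far as we know, whether greedy trees for linear classifiers stay within a dimension-free factor of the optimum beyond the uniform distribution. This paper answers the question, with three contributions.

- First, the factor needed to come within $\varepsilon$ of the error of any tree is $\Theta(1/\varepsilon^2)$. The upper bound holds for all product distributions, all feature costs and all monotone label noise. It yields size $s^{O(1/\varepsilon^3)}$ for the gain ratio of C4.5.
- Second, against trees of small error, the paper determines the factor for each of the three standard splitting criteria. The upper bounds of Kearns and Mansour [13] rank these criteria in the same order. Here the differences are proved to be real.
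- Third, both results follow from a new inequality. It bounds what any decision tree can learn about a linear classifier by the *square root* of the total gain of the corresponding single splits.

The absolute constants in the upper bounds are large, and we have not tried to optimize them.

Section 2 fixes the notation. Section 3 presents the inequality and the guarantees that follow from it. Section 4 gives the lower bounds, and Section 5 concludes. The longer proofs are in Appendix A.

## 2 Preliminaries

**Linear classifiers.** The features $X_1,\dots,X_n$ are independent. Until the end of Section 3, each has a finite domain with at least two values, all of positive probability. The label $Y\in\{0,1\}$ satisfies
$$\Pr(Y=1\mid X=x)=g(w(x)),\qquad w(x)=\sum\nolimits_i w_i(x_i).\tag{1}$$
The $w_i$ are arbitrary real functions, and the *link* $g:\mathbb R\to[0,1]$ is non-decreasing. A step function gives a halfspace. Other links give logistic regression, probit regression and halfspaces with random label noise.

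The form (1) is preserved when some features are fixed. It is also preserved when the two labels are exchanged, using the score $-w$ and the link $t\mapsto 1-g(-t)$.

**Decision trees.** An internal node reads a feature that has not been read above it, and has one child per value. Reading feature $i$ costs $c_i>0$. We write $\delta_i(T)$ for the probability that tree $T$ reads feature $i$, and $\mathrm{cost}(T)=\sum_i\delta_i(T)c_i$. With unit costs this is the expected depth. The probability that $T$ mispredicts $Y$ is $\mathrm{err}(T)$.

A node $v$ is identified with the event that $X$ reaches it. Let $q(v)=\Pr(Y=1\mid v)$ and $e(v)=\min(q(v),1-q(v))$.

**Top-down induction.** Given an impurity function $G$, the gain of feature $i$ at node $v$ is
$$\mathrm{gain}_i(v)=G(q(v))-\mathbb E\big[G(\Pr(Y=1\mid v,X_i))\,\big|\,v\big].$$
Let $\gamma(v)=\max_i\mathrm{gain}_i(v)/c_i$, with $\gamma(v)=0$ if every feature has been read. The *greedy tree* splits each node on an unread feature attaining this maximum. A *pruning* turns some of its nodes into leaves, each labeled with its more likely class.

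Table 1 lists the impurity functions considered, with two associated functions used later. All three satisfy $0\le G\le1$ and $G''\le-2$.

| Criterion | $G(t)$ | $\psi(t)$ | $r_G(\varepsilon)$ |
|---|---|---|---|
| Gini index [5] | $t(1-t)$ | $t^2$ | $1/\varepsilon$ |
| Entropy [16] | $-t\ln t-(1-t)\ln(1-t)$ | $t$ | $\ln^2(1/\varepsilon)$ |
| Kearns–Mansour [13] | $\sqrt{t(1-t)}$ | $\sqrt t/2$ | $\ln(1/\varepsilon)$ |

*Table 1. Splitting criteria.*

For entropy, the gain is the average of the binary divergence $\mathrm{kl}(q(v')\,\|\,q(v))$ over the children $v'$. We use the standard bounds
$$a\ln(a/b)-a\ \le\ \mathrm{kl}(a\,\|\,b)\ \le\ \frac{(a-b)^2}{b(1-b)}.\tag{2}$$

**Running example.** Let $Y=1$ iff $3x_1+3x_2+z_1+z_2\ge7$, that is, $Y=x_1\wedge x_2\wedge(z_1\vee z_2)$. The $x_i$ are fair bits, while $z_1$ and $z_2$ equal 1 with probabilities 0.1 and 0.01.

At the root, the Gini gains are about 0.0007 for each $x_i$, 0.0055 for $z_1$ and 0.0005 for $z_2$. The greedy tree resolves the disjunction first and, stopped at pure nodes, has expected depth about 2.06. Reading $x_1,x_2,z_1,z_2$ in this order gives 1.975. Hence the greedy tree need not be optimal when features are biased.

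## 3 Analyzing Top-Down Induction

This section compares arbitrary trees with single splits, and then derives the guarantees for greedy trees.

### 3.1 Trees versus Single Splits

Let $q=\Pr(Y=1)>0$ and $q_i(a)=\Pr(Y=1\mid X_i=a)$. Define
$$\xi_i(a)=\sqrt{q_i(a)/q}-1,\qquad h_i=\mathbb E\,\xi_i(X_i)^2 .$$
Thus $h_i$ is the squared Hellinger distance between the law of $X_i$ and its law given $Y=1$. The *advantage* of a tree $T$ is
$$\mathrm{adv}(T)=\mathbb E\,\big|\Pr(Y=1\mid\text{leaf of }T)-q\big|.$$

**Proposition 1.** *There is an absolute constant $C$ such that, for every model of the form (1) and every decision tree $T$,*
$$\mathrm{adv}(T)\ \le\ C\,q\,\sqrt{\sum\nolimits_i\delta_i(T)\,h_i}.$$

*Example 1.* For the majority of $n$ fair bits, $h_i=\Theta(1/n)$. Proposition 1 bounds the advantage of a tree of depth $d$ by $O(\sqrt{d/n})$, which is the right order. The OSSS inequality gives $O(d/\sqrt n)$. This gap is the source of the squared depth in earlier analyses.

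The proof (Appendix A.1) starts as in [15]: it redraws the features read by $T$ and bounds the probability that the label changes. For a fixed set of features, a symmetrization reduces the problem to uniform bits, where the Khintchine argument of Gotsman and Linial [11] applies.

For an adaptive tree, we add a fixed set of features whose fluctuations mask what the tree has seen, and we recurse on the branches where the masking fails. The set is chosen by truncating at a critical scale, a device also used for stochastic knapsack covering [10,12].

### 3.2 Guarantees for Greedy Trees

We first relate gains to Hellinger distances. Suppose that $q\le1/2$. Then, at the root,
$$\mathrm{gain}_i\ \ge\ \psi(q)\,h_i.\tag{3}$$
The three criteria are checked separately.

- The Gini gain is $q^2\,\mathbb E[\xi_i^2(2+\xi_i)^2]$, and $\xi_i\ge-1$.
- For entropy, $G(t)+t\ln t$ is concave. So the gain is at least $\mathbb E[q_i\ln(q_i/q)]$. This is at least $qh_i$, since Kullback–Leibler divergence dominates squared Hellinger distance.
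- For Kearns–Mansour, $G(t)-\sqrt t$ is concave. So the gain is at least $-\sqrt q\,\mathbb E\xi_i$. This equals $\sqrt q\,h_i/2$, since $\mathbb E(1+\xi_i)^2=1$.

Now take any node $v$ with $e(v)>0$. Condition on $v$, and name the labels so that 1 is the less likely one. Any tree $T$ can be run on this conditioned model by skipping the features that are already fixed. Proposition 1 and (3) give
$$\mathrm{adv}(T\mid v)\ \le\ C\,e(v)\sqrt{\frac{\gamma(v)\,\mathrm{cost}(T\mid v)}{\psi(e(v))}}.\tag{4}$$

**Additive error.** The function $\min(t,1-t)$ is 1-Lipschitz, so $\mathrm{err}(T\mid v)\ge e(v)-\mathrm{adv}(T\mid v)$. Also, $\psi(t)\ge t^2$ on $[0,1/2]$. Therefore every node satisfies
$$e(v)\ \le\ \mathrm{err}(T\mid v)+C\sqrt{\gamma(v)\,\mathrm{cost}(T\mid v)}.\tag{5}$$
In words, a node without a good split is nearly as accurate as any cheap tree grown from it. Averaging (5) gives guarantees for two common stopping rules (proofs in Appendix A.2).

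**Proposition 2.** *The following hold for each criterion and every tree $T$.*

*(a) With unit costs, the greedy tree cut at depth $D$ has error at most $\mathrm{err}(T)+C\sqrt{\mathrm{cost}(T)/D}$.*

*(b) With arbitrary costs, the pruning that stops when $\gamma(v)<\lambda$ has cost at most $1/\lambda$ and error at most $\mathrm{err}(T)+C\sqrt{\lambda\,\mathrm{cost}(T)}$.*

*In particular, error $\mathrm{err}(T)+\varepsilon$ is reached at cost $O(\mathrm{cost}(T)/\varepsilon^2)$.*

The gains can be estimated from examples. Neither the weights, the link nor the distribution needs to be known.

**Corollary 1.** *Let the features be Boolean, with unit costs. Grow a tree to depth $D$ using empirical gains and labels, computed from $O(16^D(D\ln(2n)+\ln(1/\beta)))$ independent examples. With probability at least $1-\beta$, its error is at most $\mathrm{err}(T)+C\sqrt{2\,\mathrm{cost}(T)/D}+2^{-D}$ for every tree $T$.*

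**Tree size.** The *gain ratio* of C4.5 divides the entropy gain by the entropy of the split [16]. Since the features are independent, this is the greedy rule with costs $c_i=H(X_i)$. Under these costs, the cost of a tree is the entropy of its leaf, which is at most the logarithm of the number of leaves.

**Corollary 2.** *Let $T$ have $s\ge2$ leaves, let $0<\varepsilon<1/2$, and set $\lambda=\varepsilon^2/(C^2\ln s)$. Grow a tree by gain ratio, stopping at $v$ when $\gamma(v)<\lambda$, or $e(v)\le\varepsilon$, or $\Pr(v)<\exp(-1/(\varepsilon\lambda))$. The result has error at most $\mathrm{err}(T)+3\varepsilon$ and $s^{O(1/\varepsilon^3)}$ internal nodes.*

**Small error.** At nearly pure nodes the three functions $\psi$ differ, and so (4) distinguishes the criteria.

**Proposition 3.** *For every tree $T$ and every $0<\varepsilon\le1/4$, the greedy tree has a pruning with error at most $\varepsilon+8\,\mathrm{err}(T)$ and cost $O(r_G(\varepsilon)\,\mathrm{cost}(T))$. If $\mathrm{err}(T)=0$, this pruning simply stops when $e(v)\le\varepsilon$.*

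Thus, if $\mathrm{err}(T)\le\varepsilon/16$, then error $\varepsilon$ is reached with overhead $O(r_G(\varepsilon))$.

**Real-valued features.** A real-valued feature is split by a threshold, at cost $c_i$ per split, and it may be split repeatedly. The greedy rule then maximizes over thresholds as well as features. The next result covers Gaussian and uniform features, among others.

**Proposition 4.** *Propositions 2 and 3 remain true, with other absolute constants, if some or all features are real-valued with log-concave densities and $w_i$ is linear for these features.*

## 4 Matching Lower Bounds

The overheads of Section 3 cannot be improved, even for unit costs and Boolean features, and whatever pruning is chosen.

**Proposition 5.** *Fix one of the three criteria and a sufficiently small $\varepsilon>0$. For each statement below, there is a model with Boolean features and unit costs, and a tree $T$ with $\mathrm{cost}(T)\le3$, for which it holds.*

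*(a) Every pruning of the greedy tree with error at most $\mathrm{err}(T)+\varepsilon$ has cost $\Omega(1/\varepsilon^2)$.*

*(b) The model is a noiseless halfspace, $\mathrm{err}(T)\le\varepsilon/16$, and every pruning of the greedy tree with error at most $\varepsilon$ has cost $\Omega(r_G(\varepsilon))$.*

The constructions (Appendix A.3) scale up the running example. A short conjunction is cheap to evaluate, but many rare features have larger gains and are read first.

The same constructions show that some error must be tolerated. For a halfspace on $n$ bits, the exact greedy tree can have expected depth $\Omega(n)$ when the optimum is at most 3.

## 5 Conclusions

This paper shows that the standard top-down heuristics approximate linear classifiers within a dimension-free factor of the optimal expected depth, under every product distribution. It also determines how this factor depends on the accuracy and on the splitting criterion. The resulting polynomial size bound contrasts with the quasi-polynomial lower bound for general monotone functions [2]. Two directions remain: linear classifiers with more than two classes, and threshold splits on heavy-tailed features.

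## A Appendix

### A.1 Proof of Proposition 1

Add to $X$ an independent coordinate $X_0$, uniform on $[0,1]$, which is never read or redrawn. We may take $Y=f(X)$, where $f(X)=\mathbf 1[X_0\le g(w(X))]$. For fixed $X_0$, $f$ is a non-decreasing function of $w(X)$.

Changing feature $i$ from $a$ to $a'$ can therefore move $f$ in only one direction. Over the other coordinates, it changes $f$ with probability exactly $|q_i(a)-q_i(a')|$.

For a set $R$ of features, $X^R$ denotes $X$ with the features in $R$ redrawn independently. Put
$$J(R)=\Pr\big(f(X)\ne f(X^R)\big),\qquad h(R)=\sum\nolimits_{i\in R}h_i,\qquad h_T=\sum\nolimits_i\delta_i(T)h_i .$$
Let $X_i'$ be an independent copy of $X_i$, and let $\Delta_i=w_i(X_i)-w_i(X_i')$. Define
$$u_i(\tau)=\min(|\Delta_i|/\tau,1)\ \text{ for }\tau>0,\qquad u_i(0)=\mathbf 1[\Delta_i\ne0],\qquad\sigma_i(\tau)=\mathbb E\,u_i(\tau)^2 .$$
Each $\sigma_i$ is continuous on $[0,\infty)$ and tends to 0 at infinity.

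A sum $L=\sum_i\epsilon_ia_i$ with independent uniform signs satisfies $\mathbb EL^4\le3\|a\|_2^4$. The Hölder and Paley–Zygmund inequalities then give
$$\mathbb E|L|\ge\|a\|_2/\sqrt3,\qquad\Pr(L\ge\|a\|_2/2)\ge3/32.\tag{6}$$

**Lemma 1.** *If $u\in[0,1]$ is a function of $(X_i,X_i')$, then*
$$\mathbb E\big[u\,|q_i(X_i)-q_i(X_i')|\big]\le q\Big(4\sqrt{h_i\,\mathbb Eu^2}+2h_i\Big).$$

*Proof.* We have $|q_i(a)-q|\le q\,(2|\xi_i(a)|+\xi_i(a)^2)$. Apply this to $X_i$ and to $X_i'$, and use Cauchy–Schwarz. ∎

**Lemma 2.** *For every fixed set $R$, $J(R)\le600\,q\sqrt{h(R)}$.*

*Proof.* Since $J(R)\le2q$, we may assume $h(R)\le1$. If $\sum_{i\in R}\sigma_i(0)\le3$, let $\tau=0$. Otherwise choose $\tau>0$ with $\sum_{i\in R}\sigma_i(\tau)=3$. Write $u_i=u_i(\tau)$ and
$$F=\sum\nolimits_{i\in R}\mathbb E\big[u_i\,|q_i(X_i)-q_i(X_i')|\big].$$
By Lemma 1 and Cauchy–Schwarz, $F\le q\,(4\sqrt{3h(R)}+2h(R))\le9q\sqrt{h(R)}$. It therefore suffices to prove $J(R)\le36\sqrt3\,F$.

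If $\tau=0$, redrawing the features one at a time gives $J(R)\le F$. Assume from now on that $\tau>0$.

*Step 1: restricting to distant pairs.* Write $X'=X^R$ and consider the pseudometric
$$d(x,y)=\Big(\sum\nolimits_{i\in R}(w_i(x_i)-w_i(y_i))^2\Big)^{1/2}.$$
Since $\exp(-t)\le1-0.6t$ on $[0,1]$,
$$\Pr(d(X,X')<\tau)\le\Pr\Big(\sum\nolimits_{i\in R} u_i^2<1\Big)\le\mathbb E\exp\Big(1-\sum\nolimits_{i\in R}u_i^2\Big)\le\exp(1-1.8)<\tfrac12 .$$
By the triangle inequality, $\Pr(d(X,x)\ge\tau/2)\ge1/4$ for every fixed $x$.

Call a pair of points *long* if their labels differ and their distance is at least $\tau/4$. Let $p$ be the probability that $(X,X')$ is long. Let $X''$ be another independent redraw of $R$.

Suppose that $f(X)\ne f(X')$ and $d(X,X')<\tau/4$. With conditional probability at least $1/4$ we have $d(X'',X)\ge\tau/2$, and then one of $(X,X'')$ and $(X',X'')$ is long. All three pairs have the same law. Hence $(J(R)-p)/4\le2p$, that is, $J(R)\le9p$.

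*Step 2: symmetrization.* Generate $(X,X')$ by drawing two copies of each feature in $R$. A uniform sign $\epsilon_i$ decides whether $X$ or $X'$ receives the copy with the larger value of $w_i$, with ties resolved before the sign is drawn.

Condition on everything except the signs. This fixes each $|\Delta_i|$ and $d=d(X,X')$. With $L=\sum_{i\in R}\epsilon_i|\Delta_i|$, we have $f(X)=\theta(L)$ and $f(X')=\theta(-L)$ for a non-decreasing $\theta:\mathbb R\to\{0,1\}$.

The indicator of $f(X)\ne f(X')$ is non-decreasing in $|L|$, so its covariance with $|L|$ is non-negative. By (6),
$$\frac d{\sqrt3}\Pr\nolimits_\epsilon\big(f(X)\ne f(X')\big)\le\mathbb E_\epsilon\big[L(\theta(L)-\theta(-L))\big]=2\,\mathbb E_\epsilon[L\,\theta(L)]=\sum_{i\in R}|\Delta_i|\Pr\nolimits_\epsilon(i\text{ is pivotal}).$$
Here $i$ is pivotal if replacing $X_i$ by $X_i'$ changes $f(X)$.

When $d\ge\tau/4$, we have $|\Delta_i|/d\le4u_i$. Dividing by $d$ and removing the conditioning gives $p\le4\sqrt3\,F$. ∎

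The next lemma constructs the masking set. For a node $v$ of $T$, let $R_v$ be the set of features read on the way to $v$, and let $x_i$ be their values. Given a set $U$ of features, put
$$N_v=\sum_{i\in R_v\setminus U}\big(w_i(x_i)-w_i(X_i')\big)+\sum_{i\in U}\Delta_i ,$$
where the $x_i$ are constants and all random variables are freshly drawn. Call $v$ *balanced* if $\Pr(N_v\ge0)$ and $\Pr(N_v\le0)$ are both at least $1/50$. The root is balanced, by symmetry.

**Lemma 3.** *For every tree $T$ there is a set $U$ with $h(U)\le256\,h_T$ such that, with probability at least $3/4$, all nodes on the path of $X$ are balanced.*

*Proof.* Write $\delta_i=\delta_i(T)$ and let $I=\{i:\delta_i<1/128\}$. If $\sum_{i\in I}\delta_i\sigma_i(0)\le1/8$, let $\tau=0$. Otherwise choose $\tau>0$ with $\sum_{i\in I}\delta_i\sigma_i(\tau)=1/8$.

Put each feature $i$ in $U$ independently with probability $\min(1,128\delta_i)$. By Markov's inequality, $h(U)>256h_T$ has probability at most $1/2$. If $\tau>0$, then $\sum_{i\in U\cap I}\sigma_i(\tau)$ has mean 16 and variance at most 16, so it is below 8 with probability at most $1/4$. We can therefore fix a set $U$ such that:

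- $U$ contains every feature outside $I$;
- $h(U)\le256h_T$;
- if $\tau>0$, then $\sum_{i\in U}\sigma_i(\tau)\ge8$.

We claim that
$$\Pr\Big(\sum\nolimits_{i\in U}\Delta_i\ge\tau\Big)=\Pr\Big(\sum\nolimits_{i\in U}\Delta_i\le-\tau\Big)\ge\frac3{64}.\tag{7}$$
For $\tau=0$ this follows from symmetry. For $\tau>0$, the sum $\sum_{i\in U}u_i(\tau)^2$ has mean at least 8 and variance at most its mean. So it is at least 4 with probability at least $1/2$, and in that case $\sum_{i\in U}\Delta_i^2\ge4\tau^2$. Conditioning on the $|\Delta_i|$ and applying (6) proves (7).

Now run $T$ on $X$. Let $W_j$ be the sum of $\Delta_i$ over those of the first $j$ features read that lie outside $U$. Each increment is symmetric given the past, so the truncated increments $\Delta_i\mathbf 1[|\Delta_i|\le\tau]$ are martingale differences. A union bound and Kolmogorov's maximal inequality give
$$\Pr\big(\max\nolimits_j|W_j|>\tau\big)\le\sum_{i\notin U}\delta_i\Big(\Pr(|\Delta_i|>\tau)+\tau^{-2}\,\mathbb E\big[\Delta_i^2\mathbf 1[|\Delta_i|\le\tau]\big]\Big)=\sum_{i\notin U}\delta_i\sigma_i(\tau)\le\frac18 .$$
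For $\tau=0$, the second term in the parentheses is omitted.

By Markov's inequality, with probability at least $3/4$ the point $X$ satisfies $\Pr(\max_j|W_j|\le\tau\mid X)\ge1/2$. At any node $v$ on the path of such a point, the first sum in $N_v$ lies in $[-\tau,\tau]$ with probability at least $1/2$. It is independent of the second sum. By (7), both probabilities in the definition of a balanced node are at least $3/128>1/50$. ∎

*Proof of Proposition 1.* Let $\rho(T)$ be the probability that $f(X)$ changes when the features read by $T$ on $X$ are redrawn. Given the leaf, the unread coordinates retain their original law. So the redrawn point is distributed as $X$ and is independent of the leaf. It follows that $\mathrm{adv}(T)\le\rho(T)\le2q$.

We prove $\rho(T)\le2Kq\sqrt{h_T}$, with $K=10^6$, by induction on the depth of $T$. The function $f$ and the distribution stay fixed throughout. The claim is trivial if the depth is 0 or $h_T>1$, so assume otherwise.

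Take $U$ from Lemma 3, and let $T_0$ be $T$ cut at the first unbalanced node of each path. Every leaf of $T_0$ has a balanced parent. Let $R$ be the set of features that $T_0$ reads on $X$, and let $\ell$ be the last of them. Using independent redraws, define:

- $A=X^U$ and $X^*=X^R$;
- two copies $B$ and $B'$ of $X^{U\cup(R\setminus\{\ell\})}$;
- points $B_+$ and $B'_+$, obtained from $B$ and $B'$ by redrawing feature $\ell$ if $\ell\notin U$, and unchanged otherwise.

*Step 1: pairs governed by a fixed set.* Given the leaf of $T_0$, the set $R$ is fixed. Each of the pairs $(B_+,B'_+)$ and $(B_+,X^*)$ is then distributed as a fresh point together with its redraw on $U\cup R$. So each pair has different labels with probability $\bar J=\mathbb E\,J(U\cup R)$. By Lemma 2 and Jensen's inequality,
$$\max\big(\bar J,J(U)\big)\le600\,q\sqrt{257\,h_T}\le10^4q\sqrt{h_T}.$$

*Step 2: the last feature.* Let $\eta=\Pr(f(B)\ne f(B_+))$. For an internal node $v$ of $T_0$, let $i(v)$ be its feature, and let $E_v$ be the event that the value of $X_{i(v)}$ leads from $v$ to a leaf. Reaching $v$ depends only on the features in $R_v$. When $v$ is the parent of the leaf, all of these are redrawn in $B$. Hence
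$$\eta=\sum_{v:\ i(v)\notin U}\Pr(v)\ \mathbb E\big[\mathbf 1_{E_v}\,|q_{i(v)}(X_{i(v)})-q_{i(v)}(X'_{i(v)})|\big].$$
Over all internal nodes, $\sum_v\Pr(v)\Pr(E_v)=1$ and $\sum_v\Pr(v)h_{i(v)}\le h_T$. Lemma 1 and Cauchy–Schwarz give
$$\eta\le q\,(4\sqrt{h_T}+2h_T)\le6q\sqrt{h_T}.$$

*Step 3: using balance.* Let $a=\Pr(f(A)\ne f(X)\mid X)$ and $b=\Pr(f(B)\ne f(X)\mid X)$. Given $X$, the difference $w(A)-w(B)$ has the law of $N_v$, where $v$ is the parent of the leaf.

The event $f(A)=f(X)\ne f(B)$ has conditional probability $(1-a)b$. It forces $w(A)-w(B)$ to have a strict sign determined by $f(X)$. Since $v$ is balanced, $(1-a)b\le49/50$, and so
$$b/50\le b\,\big(1-(1-a)b\big)\le b(1-b)+a .$$
Moreover, $\mathbb Ea=J(U)$ and $2\,\mathbb E[b(1-b)]=\Pr(f(B)\ne f(B'))\le\bar J+2\eta$. Following the chain $X,B,B_+,X^*$ gives
$$\rho(T_0)\le\mathbb Eb+\eta+\bar J\le50\big(\bar J/2+\eta+J(U)\big)+\eta+\bar J\le Kq\sqrt{h_T}.$$

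*Step 4: induction.* For a leaf $v$ of $T_0$, let $T_v$ be the subtree of $T$ rooted at $v$, viewed as a tree on the original space. Given $v$, the point $X^*$ is a fresh sample that agrees with $X$ outside $R_v$. So $T_v$ reads the same features on $X^*$ as on $X$, and redrawing them in $X^*$ completes the redraw for $T$. Thus
$$\rho(T)\le\rho(T_0)+\sum\nolimits_v\Pr(v)\,\rho(T_v),$$
where only the unbalanced leaves contribute.

These leaves have total probability at most $1/4$, and $\sum_v\Pr(v)h_{T_v}\le h_T$. By induction and Cauchy–Schwarz, the sum is at most $2Kq\sqrt{h_T/4}=Kq\sqrt{h_T}$. This proves the proposition with $C=2K$. ∎

### A.2 Proofs of the Guarantees

*Proof of Proposition 2.* In any tree the gains telescope. Weighted by the probabilities of their nodes, they sum to at most $\max G\le1$.

(a) Let $v_t$ be the node at depth $t$ on the path of $X$, or its leaf if the path is shorter. Then $\sum_{t<D}\mathbb E\gamma(v_t)\le1$, so $\mathbb E\gamma(v_t)\le1/D$ for some $t<D$. Averaging (5) and using Cauchy–Schwarz gives
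$$\mathbb E\,e(v_t)\le\mathrm{err}(T)+C\sqrt{\mathrm{cost}(T)/D}.$$
Further splits cannot increase the error.

(b) Every split has gain at least $\lambda$ times its cost, which gives the cost bound. The error bound follows by averaging (5) over the leaves and applying Jensen's inequality. ∎

*Proof of Corollary 1.* Let $\zeta=c\,4^{-D}$, for a small absolute constant $c$. There are at most $(2n+1)^D$ conjunctions $v$ of at most $D$ literals. By Hoeffding's inequality, with probability at least $1-\beta$ all the probabilities $a=\Pr(v,Y=1)$ and $b=\Pr(v,Y=0)$ are estimated within $\zeta$.

For each criterion, the weighted impurity $(a+b)\,G(a/(a+b))$ is Hölder continuous with exponent $1/2$. So the split chosen at $v$ has weighted gain at least $\Pr(v)\gamma(v)-O(\sqrt\zeta)$. There are fewer than $2^D$ splits, and therefore $\sum_{t<D}\mathbb E\gamma(v_t)\le2$.

The proof of Proposition 2(a) now applies. Using empirical labels adds at most $2^D\cdot2\zeta\le2^{-D}$ to the error. ∎

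*Proof of Corollary 2.* By the chain rule, the cost of a tree is the entropy of its leaf. So $\mathrm{cost}(T)\le\ln s$, and the leaf of the new tree has entropy at most $1/\lambda$.

By (5), the leaves stopped by the first rule contribute at most $\mathrm{err}(T)+\varepsilon$ to the error. Those stopped by the second contribute at most $\varepsilon$. Those stopped by the third have total probability at most $\varepsilon$, by Markov's inequality applied to $\ln(1/\Pr(v))$.

To count the nodes, consider a split of $v$ on feature $i$, and let $p=1-\max_a\Pr(X_i=a)$. The variance of $q(v')$ over the children $v'$ is at most $p$, and $e(v)>\varepsilon$. By (2),
$$\lambda\,p\ln(1/p)\le\lambda H(X_i)\le\mathrm{gain}_i(v)\le2p/\varepsilon .$$
Hence $H(X_i)\ge-\ln(1-p)\ge p\ge\exp(-2/(\varepsilon\lambda))$. Each internal node thus contributes at least $\exp(-3/(\varepsilon\lambda))$ to a cost of at most $1/\lambda$. The number of internal nodes is at most $\exp(4/(\varepsilon\lambda))=s^{4C^2/\varepsilon^3}$. ∎

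*Proof of Proposition 3.* Stop at the first node with $e(v)\le\max(\varepsilon,8\,\mathrm{err}(T\mid v))$. This happens at the latest when all features have been read. The error bound follows by averaging over the leaves.

*Progress at a node.* Let $\kappa(X)$ be the cost that $T$ pays on $X$. For an internal node $v$ of the pruning, let $b(v)$ be the least $b\ge0$ with $\Pr(\kappa>b\mid v)\le1/8$. Let $T'$ be $T$ stopped just before its cost would exceed $b(v)$.

Write $e=e(v)$ and let 1 be the less likely label at $v$. The event $F$ that $\kappa\le b(v)$ and $T$ predicts 0 is determined by the leaf of $T'$. Since $\mathrm{err}(T\mid v)<e/8$,
$$\Pr(F\mid v)\ge1-\tfrac18-\tfrac98e\ge\tfrac5{16},\qquad\Pr(F,Y=1\mid v)\le e/8 .$$
Thus $\mathrm{adv}(T'\mid v)\ge3e/16>e/6$. Applying (4) to $T'$ gives
$$b(v)\,\gamma(v)\ge\psi(e)/(36C^2).\tag{8}$$
In particular, $b(v)>0$.

*Potential.* Let $G^{-1}$ be the inverse of $G$ on $[0,1/2]$, and define
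$$\Lambda(y)=\int_0^y\frac{dt}{\psi(\max(G^{-1}(t),\varepsilon))}.$$
Give node $v$ the potential $\Lambda(G(q(v)))$. The function $\Lambda$ is concave, and $e>\varepsilon$. So splitting $v$ on feature $i$ lowers the expected potential by at least $\mathrm{gain}_i(v)/\psi(e)$. By (8), this is at least $c_i/(36C^2b(v))$.

The potential lies between 0 and
$$M=\frac{G(\varepsilon)}{\psi(\varepsilon)}+\int_\varepsilon^{1/2}\frac{G'(t)}{\psi(t)}\,dt .$$
For the three criteria, the integrand is at most $1/t^2$, $\ln(1/t)/t$ and $1/t$, respectively. In each case $M=O(r_G(\varepsilon))$.

*Summing over scales.* For $j\in\mathbb Z$, say that $v$ has scale $j$ if $2^j<b(v)\le2^{j+1}$. At such a node, the martingale $\Pr(\kappa>2^j\mid v)$ exceeds $1/8$. By Doob's inequality, the path meets scale $j$ with probability at most $8\Pr(\kappa>2^j)$.

From the first such node onward, the potential argument bounds the expected cost paid at nodes of scale $j$ by $36C^22^{j+1}M$. Since $\sum_j2^j\Pr(\kappa>2^j)\le2\,\mathbb E\kappa$, the total cost is at most $1152\,C^2M\,\mathrm{cost}(T)$. ∎

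*Proof of Proposition 4.* At any node, each real-valued feature is restricted to an interval. So the features remain independent and their densities remain log-concave.

For a real-valued feature, redefine $h_i$ as the largest squared Hellinger distance attained by a threshold test on $X_i$. Then (3) holds for the best threshold.

We prove Proposition 1 for trees that see the exact value of each feature they read, with sums over nodes interpreted as integrals. Such a tree can simulate any threshold tree, with no greater cost and no smaller advantage. Only Lemma 1 needs a new proof, up to a constant factor. It is needed only when $u$ is an indicator or $u=u_i(\tau)$.

Let $\nu$ be the law of $X_i$ given $Y=1$. For a half-line $F$ of probability at most $p$, we have $|\sqrt{\nu(F)}-\sqrt{\Pr(X_i\in F)}|\le\sqrt{h_i}$. Therefore
$$\big|\mathbb E[\mathbf 1_F(X_i)(q_i(X_i)-q)]\big|=q\,|\nu(F)-\Pr(X_i\in F)|\le q\,(2\sqrt{h_ip}+h_i).$$
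The function $q_i$ is monotone and $X_i$ has no atoms. So, among events of probability at most $p$, the integrals of the positive and negative parts of $q_i(X_i)-q$ are maximized on half-lines where its sign is constant.

It follows that $\mathbb E[\mathbf 1_E|q_i(X_i)-q_i(X_i')|]\le4q\,(2\sqrt{h_i\Pr(E)}+h_i)$ for every event $E$. Integrating over the level sets of $u$ gives
$$\mathbb E\big[u\,|q_i(X_i)-q_i(X_i')|\big]\le4q\Big(2\sqrt{h_i}\int_0^1\sqrt{\Pr(u>t)}\,dt+h_i\Big).$$

It remains to show that the integral is $O(\|u\|_2)$. For an indicator it equals $\|u\|_2$. For $u=u_i(\tau)$ with $\tau>0$, Markov's inequality bounds it by $2\|u\|_4\le2\min(\|\Delta_i\|_4/\tau,1)$.

Linear functionals of log-concave random vectors satisfy $\|\cdot\|_4\le C_0\|\cdot\|_2$ for an absolute constant $C_0$ [4], and $\Delta_i$ is such a functional. By Paley–Zygmund, $|\Delta_i|\ge\|\Delta_i\|_2/2$ with probability at least $9/(16C_0^4)$. Hence $\|u\|_2=\Omega(\min(\|\Delta_i\|_2/\tau,1))$, as required.

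The proofs of Propositions 2 and 3 now apply. The greedy tree may be infinite, but the cost bounds hold for every finite truncation of the prunings. So these prunings stop almost surely. ∎

### A.3 Proof of Proposition 5

Each construction has fair bits $x_1,\dots,x_k$ and rare bits $z_1,\dots,z_N$. Write $\mu=2^{-k}$ and $\bar x=x_1\wedge\dots\wedge x_k$. Evaluating $\bar x$ has expected cost less than 2.

A *spine node* is one at which only $z$-bits have been read, all equal to 0, and some $z$-bit is still unread. In each construction we check three facts:

- the greedy tree reads a $z$-bit at every spine node that it reaches;
- a pruning with a spine node as a leaf has too large an error;
- all $z$-bits are 0 with probability at least $1/2$.

Together they show that any sufficiently accurate pruning costs at least $N/2$.

**Part (a).** Choose $k$ with $\mu/8<\varepsilon\le\mu/4$. Let $N=\lfloor1/(600\mu^2)\rfloor$ and $\Pr(z_j=1)=1/(4N)$. Use the score $\sum_ix_i-(k+1)\sum_jz_j$. The link is 0 below 0, is $1/4$ on $[0,k)$, and is 1 from $k$ on. All $z$-bits are 0 with probability at least $3/4$.

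For small $\varepsilon$, a spine node has $3/16\le q(v)\le5/16$. A split on $x_i$ moves $q(v)$ by at most $\mu\le1/16$. Since $|G''|\le10$ on $[1/8,3/8]$, its gain is at most $5\mu^2$.

A split on $z_j$ moves $q(v)$ to 0 with probability $1/(4N)$. Since $G''\le-2$, its gain is at least $q(v)^2/(4N)>1/(120N)\ge5\mu^2$. So a $z$-bit is chosen.

If a spine node is a leaf, then every leaf predicts 0 and the error is $\Pr(Y=1)$. The tree $T$ that predicts $\bar x$ has error at most $\Pr(Y=1)-\mu/2$, which is smaller by more than $\varepsilon$. Finally, $N=\Omega(1/\varepsilon^2)$.

**Part (b), Gini index.** Choose $k$ with $\mu/4\le\varepsilon<\mu/2$. Let $N=\lfloor1/(256\mu)\rfloor$ and $\Pr(z_j=1)=4\mu^2$. Let $Y=\bar x\vee z_1\vee\dots\vee z_N$, which is the halfspace $\sum_ix_i+k\sum_jz_j\ge k$.

Some $z$-bit is 1 with probability at most $\mu/64$. So the tree $T$ that predicts $\bar x$ has error at most $\varepsilon/16$.

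At a spine node $q(v)<1/2$. The gain of $x_i$ is at most $\mu^2$, while that of $z_j$ is at least $4\mu^2(1-q(v))^2>\mu^2$. A spine leaf errs whenever $\bar x=1$ and all $z$-bits are 0. This has probability greater than $\mu/2>\varepsilon$. Finally, $N=\Omega(1/\varepsilon)$.

**Part (b), entropy and Kearns–Mansour.** Let $k=\lceil\log_2N\rceil$ and $Y=\bar x\wedge(z_1\vee\dots\vee z_N)$. This is the halfspace $(N+1)\sum_ix_i+\sum_jz_j>(N+1)k$. Evaluating $\bar x$ first gives an exact tree $T$ of cost at most $2+\mu N\le3$.

The probabilities $p_j=\Pr(z_j=1)$ will be strictly decreasing. Put $P_j=\Pr(z_j\vee\dots\vee z_N)$ and $P_{N+1}=0$. In both cases below, $P_1\le1/99$.

Consider the spine node at which $z_1,\dots,z_{j-1}$ have been read, and write $q=\mu P_j$ for its value of $q(v)$. A split on $x_i$ produces the values 0 and $2q$ with equal probability. A split on an unread $z_l$ produces the value $\mu$ with probability $p_l$, and a smaller value otherwise. Increasing $p_l$ gives a mean-preserving spread, so $z_j$ is the best $z$-bit. It remains to compare $z_j$ with $x_i$.

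A spine leaf predicts 0, and so errs with probability at least $\mu p_N/2\ge p_N/(4N)$. Let $L=\lfloor\ln(1/\varepsilon)/10\rfloor$, which is at least 8 for small $\varepsilon$.

*Entropy.* Take $N=L^2$ and $p_j=\frac4L\exp(-L)\,(1-\frac4L)^{j-1}$. Then $P_j\le Lp_j/4\le\exp(-L)$. By (2), the gain of $x_i$ is at most $2q$, while the gain of $z_j$ is at least
$$p_j\,\mathrm{kl}(\mu\,\|\,q)\ge p_j\,\mu\,(\ln(1/P_j)-1)\ge4q\,(L-1)/L>2q .$$
Moreover, $p_N/(4N)\ge\exp(-9L)/L^3>\exp(-10L)\ge\varepsilon$, and $N=\Omega(\ln^2(1/\varepsilon))$.

*Kearns–Mansour.* Take $N=L$ and $p_j=100^{-j}$. Then $P_j\le1/99$ and $P_{j+1}\le P_j/99$. After a split on $x_i$, the expected impurity is $G(2q)/2\ge\sqrt q/2$. After a split on $z_j$, it is at most
$$P_j\sqrt\mu+\sqrt{\mu P_{j+1}}\le2\sqrt{q/99}<\sqrt q/2 .$$
Moreover, $p_N/(4N)>\exp(-10L)\ge\varepsilon$, and $N=\Omega(\ln(1/\varepsilon))$. ∎

**Exact trees.** With $p_j=100^{-j}$ and any $N\ge2$, we have $p_j\ge0.99P_j$. The entropy gain of $z_j$ is then at least $0.99(\ln99-1)q>2q$. Its Gini gain is at least $p_j(\mu-q)^2$, which exceeds the Gini gain $q^2$ of $x_i$. So all three criteria follow the whole spine. The exact greedy tree therefore has expected depth at least $N/2=\Omega(n)$, as claimed in Section 4.
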